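\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal bases for image reconstruction\\ by total variation minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted isometry guarantees for total variation minimization pass through the Haar basis, in which the coefficients of a mean-zero $N\times N$ image have $\ell_1$ norm at most $O(\log N)$ times its total variation. We ask whether another basis does better. We construct an orthonormal basis for which the factor is $(\log N)^{3/4}(\log\log N)^{1/2}$, and prove that no orthonormal basis or tight frame improves on this. As a consequence, the restricted isometry property of order $s\log^{3/2}(N^2/s)\log\log(N^2/s)$ in this basis guarantees stable recovery of images with nearly $s$-sparse gradient, with no logarithm in the error bound. In no orthonormal basis does a smaller order suffice.
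\end{abstract}

\section{Introduction}

A vector with few large entries can be recovered from far fewer linear measurements than it has coordinates. The usual hypothesis on the measurements is due to Cand\`es and Tao \cite{CT}.

\begin{definition}
A matrix $B$ has the restricted isometry property (RIP) of order $k$ if, for some $\delta<1/3$ and all vectors $c$ with at most $k$ nonzero entries,
\[
(1-\delta)\|c\|_2^2\le\|Bc\|_2^2\le(1+\delta)\|c\|_2^2 .
\]
\end{definition}

If a signal is nearly sparse in an orthonormal basis $\Psi$ and is measured by $\cA$, one asks that $\cA\Psi$ have the RIP and minimizes the $\ell_1$ norm of the coefficients \cite{CRT}. The signal model then dictates the basis. For images with sparse gradient it does not, and this paper is about the resulting freedom.

Throughout, $c_s$ is the vector of the $s$ largest entries of $c$ in magnitude. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

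\subsection{Total variation and the Haar basis}

Let $N=2^n$. For an image $X\in\C^{N\times N}$, let $\nabla X$ list the differences across all pairs of horizontally or vertically adjacent pixels, and let $\tv X=\|\nabla X\|_1$. Given $y=\cA(X)+e$ with $\|e\|_2\le\varepsilon$, total variation minimization returns
\begin{equation}\tag{TV}
\hat X\in\operatorname*{arg\,min}_Z\tv Z\quad\text{subject to}\quad\|\cA(Z)-y\|_2\le\varepsilon .
\end{equation}
Needell and Ward \cite{NW} analyzed (TV) by means of the bivariate Haar transform $\cH$. By a theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}, the $k$th largest Haar coefficient of a mean-zero image is $O(\tv X/k)$. Summing over $k$ gives
\begin{equation}\label{haartail}
\|\cH X-(\cH X)_s\|_1\lesssim\log(eN^2/s)\,\tv X .
\end{equation}
Needell and Ward deduced two results. If $\cA\cH^{-1}$ has the RIP of order $2s$, then its null space obeys the \emph{strong Sobolev inequality} $\|X\|_2\lesssim s^{-1/2}\log(N^2/s)\tv X$ \cite[Theorem 8]{NW}. If it has the RIP of order $Cs\log^3N$, then \cite[Theorem 5]{NW}
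\begin{equation}\label{goal}
\|X-\hat X\|_2\lesssim\frac{\|\nabla X-(\nabla X)_s\|_1}{\sqrt s}+\varepsilon .
\end{equation}

The logarithm in \eqref{haartail} is attained by a single straight edge. Indeed, the indicator of the first $\lfloor N/3\rfloor$ rows has total variation $N$. Its edge lies in the middle half of every dyadic square of side at least $4$ that it crosses, so each of $n-1$ scales contributes at least $N/4$ to the $\ell_1$ norm.

The Haar basis, however, appears neither in the program (TV) nor in the conclusion \eqref{goal}. So we may ask:
\begin{quote}
\emph{Which orthonormal basis has the smallest factor in \eqref{haartail}? In which basis should the RIP be imposed, and of what order?}
\end{quote}
A directional basis suits a straight edge better. But \eqref{haartail} concerns all images, including small blobs and edges that are rough at every scale, so it is not clear that anything can be gained.

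\subsection{Contribution of this paper}

We answer these questions up to absolute constants. For $1\le s\le N^2$ put
\[
\lambda_s=L^{3/4}(\log L)^{1/2},\qquad L=\log(16N^2/s).
\]

\begin{bigthm}\label{A}
There is an orthonormal basis of $\C^{N\times N}$ in which, for every $s$, inequality \eqref{haartail} holds with the factor $\lambda_s$, and in which the RIP of order $Cs\lambda_s^2$ implies \eqref{goal}. For $4\le s\le c_0N^2$, no orthonormal basis improves either $\lambda_s$ or $s\lambda_s^2$ by more than a constant factor. Here $C$ and $c_0$ are positive absolute constants.
\end{bigthm}

The basis comes from atoms that are only slightly elongated. With aspect ratio $K$, a straight edge costs $K^{-1/2}$ per scale, or $n/\sqrt K$ in all. The wiggles of an edge cost more as $K$ grows, but their sizes are square summable over scales, and their total cost is at most about $\sqrt{Kn}\log K$. The two terms balance at $K\approx\sqrt n/\log n$. The lower bound shows that every basis faces this trade-off, including the factor $\log K$.

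\subsection{Previous work}

Later analyses of (TV) treat higher dimensions \cite{NW2}, Fourier and Walsh sampling \cite{KW,Poon,ADX}, Gaussian measurements \cite{CX}, and modified penalties \cite{AWY}. They too rely on Haar expansions, and we know of no earlier basis with a factor $o(\log N)$ in \eqref{haartail} for fixed $s$. That the factor cannot be bounded is essentially known: by Kislyakov \cite{Ki} and Grothendieck's theorem, the planar Sobolev embedding $W^{1,1}\to L_2$ does not factor through $\ell_1$. Lower bounds for sums of coefficients in arbitrary orthonormal systems have a long history; see Bochkarev \cite{Bo}.

Our atoms are a variant of the curvelets of Cand\`es and Donoho \cite{CD}, sampled by the wrapping method of \cite{CDDY}. Curvelets are designed for $C^2$ edges, and their aspect ratio is a power of the scale. The square summability of the wiggles of a rectifiable curve is the theme of Jones's traveling salesman theorem \cite{Jo}; we need only an elementary form of it. We pass from a frame to a basis by a unitary dilation of the kind introduced by Naimark and Halmos \cite{Ha}.

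The exponent $3/4$ is familiar from the matching theorem of Leighton and Shor \cite{LS}, from which we borrow both the decomposition of a region into thin triangles and the use of curves with equally small wiggles at all scales. In the form given by Ding and Wirth \cite[Theorem 1.6]{DW}, the maximum of $\sum_{v\in A}g_v/|\partial A|$, over connected subsets $A$ of an $N\times N$ box containing its center, has expectation $\asymp(\log N)^{3/4}$ for independent standard Gaussians $g_v$. We do not use this theorem.

\subsection{Organization}

Section~\ref{main} states the main results. Section~\ref{frame} constructs a redundant directional frame, and Section~\ref{basis} turns it into a basis. The lower bound is proved in Section~\ref{lower} and the recovery results in Section~\ref{recovery}. Section~\ref{conclusion} concludes. Three lemmas are proved in the appendix.

\section{Main results}\label{main}

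We use two standard facts. The first is the Sobolev inequality $\|X\|_2\lesssim\tv X$ for mean-zero images \cite[Proposition 6]{NW}. The second is a special case of \cite[Proposition 2]{NW}, which goes back to \cite{CRT}.

\begin{proposition}\label{cone}
If $B$ has the RIP of order $5k$, then $\|c\|_2\lesssim k^{-1/2}\|c_{S^c}\|_1+\|Bc\|_2$ for every vector $c$ and every index set $S$ with $|S|\le k$.
\end{proposition}

A finite family $\Psi=(\psi_i)$ is a \emph{Parseval frame} if the map $\Psi^*X=(\ip X{\psi_i})_i$ is an isometry. Orthonormal bases are examples. Our first two results settle the question about \eqref{haartail}.

\begin{theorem}\label{upper}
There is a real orthonormal basis $\Psi_\star=(\psi_i)_{i=1}^{N^2}$ of $\C^{N\times N}$ such that, for all images $X$ and all $1\le s\le N^2$,
\[
\sum_{i>s}|\ip X{\psi_i}|\lesssim\lambda_s\tv X .
\]
\end{theorem}

\begin{theorem}\label{low}
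Let $\Psi$ be any Parseval frame of $\C^{N\times N}$, and let $1\le s\le c_0N^2$. There is a real image $Z\ne0$ with
\[
\|\Psi^*Z-(\Psi^*Z)_s\|_1\gtrsim\lambda_s\big(\tv Z+\sqrt s\,\|Z\|_2\big).
\]
\end{theorem}

The next two give the consequences for reconstruction.

\begin{theorem}\label{suff}
Let $\cA:\C^{N\times N}\to\C^m$ be linear, and let $1\le s\le N^2$.
\begin{enumerate}
\item[(a)] If $\cA\Psi_\star$ has the RIP of order $5s$, then $\|X\|_2\lesssim s^{-1/2}\lambda_s\tv X+\|\cA(X)\|_2$ for all $X$.
\item[(b)] If $\cA\Psi_\star$ has the RIP of order $Cs\lambda_s^2$, then \eqref{goal} holds for all $X$ and every solution of (TV).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{nec}
Let $\Psi$ be any orthonormal basis of $\C^{N\times N}$, and let $4\le s\le c_0N^2$.
\begin{enumerate}
\item[(a)] There is an operator $\cA$ such that $\cA\Psi$ has the RIP of order $5s$ and some $D\ne0$ in the null space of $\cA$ satisfies $\|D\|_2\gtrsim\min\{1,s^{-1/2}\lambda_s\}\tv D$.
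\item[(b)] For every $1\le k\le cs\lambda_s^2$, where $c>0$ is absolute, there are an operator $\cA$ with $m\lesssim k\log(eN^2/k)$ and an image $X$ with $s$-sparse gradient such that $\cA\Psi$ has the RIP of order $k$, yet $X$ does not solve (TV) with $y=\cA(X)$ and $\varepsilon=0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.}

{\bf 1.} Theorem~\ref{A} follows from these four statements. Theorem~\ref{low} permits any amount of redundancy, and it allows the frame to depend on $s$. The basis $\Psi_\star$ does not depend on $s$.

{\bf 2.} Applied to the Haar basis, the proof of Theorem~\ref{suff}(b) would give the order $s\log^2(eN^2/s)$. The further gain is due to the new basis.

{\bf 3.} Any RIP matrix $B$, random or explicit, can be used by taking $\cA=B\Psi_\star^*$. Theorem~\ref{nec} limits what follows from the RIP alone. It is not a lower bound on the number of measurements for a particular ensemble.

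{\bf 4.} The case $s=1$ has a dual form. Every image $\sum_{i\ge2}a_i\psi_i$ with $|a_i|\le1$ is the divergence of a flow of size $O(\lambda_1)$ on each edge of the grid. For any real orthonormal basis of the mean-zero images, some choice of signs $a_i$ requires a flow of this order. Worst-case signs in the best basis thus cost a factor $\asymp\sqrt{\log\log N}$ more than the Gaussian rate $(\log N)^{3/4}$ of \cite{LS,DW}.

\section{A directional frame for images of bounded variation}\label{frame}

In this section and the next, images are real; complex images are handled by taking real and imaginary parts. Write $\Lambda(n)=n^{3/4}\sqrt{\log 2n}$. Our aim is the following.

\begin{proposition}\label{fr}
For all large $n$, the mean-zero $N\times N$ images have a real Parseval frame $\Phi=(\phi_i)$ with at most $48N^2$ elements, such that $\tv{\phi_i}\lesssim n$ and
\[
\|\Phi^*X\|_1\lesssim\Lambda(n)\tv X\qquad\text{for all mean-zero }X .
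\]
\end{proposition}

\subsection{A directional estimate for curves}

Let $K\ge1$ be a power of two, and let $\mathcal D$ be a set of $16K$ equally spaced unit vectors in $\R^2$. For $\omega\in\mathcal D$ put
\[
\Omega_\omega=\{\xi:\ \tfrac14\le\xi\cdot\omega\le2,\ |\xi\cdot\omega^\perp|\le1/K\},\qquad
\|G\|_\omega=\inf\{\|\mu\|:\ \hat\mu=G\text{ on }\Omega_\omega\}.
\]
Here $\mu$ is a complex measure, $\|\mu\|$ is its total mass, and $\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$. The seminorm $\|\cdot\|_\omega$ is submultiplicative. A smooth cutoff and a linear change of variables show that
\begin{equation}\label{smooth}
\|G\|_\omega\lesssim1
\end{equation}
whenever $G$, as a function of $(\xi\cdot\omega,K\xi\cdot\omega^\perp)$, has $C^3$ norm $O(1)$ on a fixed neighborhood of $[\frac14,2]\times[-1,1]$. For $f\in L_1(\R^2)$ define the seminorm
\[
\cS(f)=\sum_{\omega\in\mathcal D}\|\hat f\|_\omega .
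\]
The next two lemmas are proved in the appendix.

\begin{lemma}\label{tri}
Let $T$ be a triangle with vertices $a-v$, $a+v$, $a+z$ and sides of length at most $K$. With $h=|z|$,
\[
\cS(1_T)\lesssim Kh\min\{|v|,1+h\}.
\]
\end{lemma}

\begin{lemma}\label{poly}
Let $f$ be the winding number function of a closed polygon whose successive edge vectors $v_i$ have length at most $K$. With cyclic indices,
\[
\cS(f)\lesssim K\sum_i(1+|v_{i+1}-v_i|).
\]
\end{lemma}

\begin{proposition}\label{curve}
Let $f:\R^2\to\R$ have compact support and be constant on the cells of a unit square grid. Let $V(f)$ be the sum of its absolute jumps across all grid edges. Then
\[
\sum_{j=0}^n2^j\,\cS\big(f(2^j\,\cdot)\big)\lesssim\big(n+K^2+K\sqrt n\log 2K\big)V(f).
\]
\end{proposition}

\begin{proof}
We have $f=\int_0^\infty(1_{\{f>t\}}-1_{\{f<-t\}})\,dt$, and the perimeters of these sets integrate to $V(f)$. The oriented boundary of each set splits into edge-disjoint closed lattice paths. It therefore suffices to treat the winding number function $f$ of one such path $\gamma$, with its length in place of $V(f)$. Traverse $\gamma$ at unit speed and then rest until time $P$, the least power of two that is at least its length.

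For $\ell=1,2,4,\dots$, let $\gamma_\ell$ be the polygon that interpolates the $P$-periodic curve $\gamma$ at the multiples of $\ell$. Let $f^\ell$ be its winding number function. Then $f^1=f$, and $f^\ell=0$ for $\ell\ge P$. For a dyadic interval $I=[a,b]\subset[0,P]$ with $|I|\ge2$, let $T_I$ be the triangle with vertices $\gamma(a),\gamma(\frac{a+b}2),\gamma(b)$, and put
\[
z_I=\gamma(\tfrac{a+b}2)-\tfrac12(\gamma(a)+\gamma(b)),\qquad h_I=|z_I|,\qquad H_\ell=\sum_{|I|=\ell}h_I .
\]
On $I$, the difference $\gamma_{|I|/2}-\gamma_{|I|}$ is $z_I$ times the tent function of height one. The derivatives of the tents are orthogonal and $|\gamma'|\le1$. Bessel's inequality, followed by Cauchy--Schwarz, gives
\begin{equation}\label{square}
\sum_I\frac{h_I^2}{|I|}\le\frac P4,\qquad\sum_\ell H_\ell^2\le\frac{P^2}4 .
\end{equation}

Fix $j$ and put $\ell_0=K2^j$. Almost everywhere,
\[
f=f^{\ell_0}+\sum_{|I|\le\ell_0}\pm1_{T_I}.
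\]
If $\ell_0<P$, the polygon $\gamma_{\ell_0}$ has $P/\ell_0$ edges. A tent with $|I|>\ell_0$ contributes at most $8h_I\ell_0/|I|$ to the sum of the lengths of the differences of successive edge vectors. After scaling by $2^{-j}$, Lemma~\ref{poly} applies to the polygon and Lemma~\ref{tri} to the triangles. They give
\[
2^j\cS\big(f(2^j\,\cdot)\big)\lesssim P+K\sum_\ell\min\Big\{\frac\ell{2^j},\,1,\,\frac{K2^j}\ell\Big\}H_\ell+K2^{-j}\sum_{|I|\le K2^j}h_I^2 .
\]
Now sum over $0\le j\le n$. The first term gives $O(nP)$, and the last gives $O(K^2P)$ by \eqref{square}. For the middle term, fix the ratio $t=\ell/2^j$. By \eqref{square}, $\sum_{j=0}^nH_{t2^j}\lesssim\sqrt n\,P$. Finally, $\sum_{t\in2^{\Z}}\min\{t,1,K/t\}\lesssim\log2K$.
\end{proof}

\subsection{Proof of Proposition~\ref{fr}}

Take $K\asymp\sqrt n/\log n$ and $J=\log_2(N/K)$. Regard images as $N$-periodic on $\Z^2$, which at most doubles their total variation. Put $\hat X(\xi)=\sum_zX_ze^{-i\xi\cdot z}$, summed over the original $N^2$ pixels. Let $m(D)$ denote the multiplier with symbol $m$ on the frequencies $\frac{2\pi}N\Z^2\cap[-\pi,\pi)^2$.

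Choose a smooth $W\ge0$ supported in $[\frac12,2]$ with $\sum_{j\in\Z}W(2^jr)^2=1$ for $r>0$. Choose smooth angular windows $V_\omega$, supported within angle $\pi/(8K)$ of $\omega$, with $\sum_\omega V_\omega^2=1$ and $p$th derivatives $O(K^p)$. Put
\[
m_{j,\omega}(\xi)=W(2^j|\xi|)V_\omega(\xi/|\xi|),\qquad
m_{\rm hi}^2=\sum_{j<0}W(2^j|\xi|)^2,\qquad m_{\rm lo}^2=\sum_{j>J}W(2^j|\xi|)^2,
\]
where $0\le j\le J$ in the first formula and $m_{\rm hi},m_{\rm lo}\ge0$. The squares of these symbols sum to one for $\xi\ne0$, and $m_{j,\omega}$ is supported in $2^{-j}\Omega_\omega$.

\begin{description}
\item[The frame.] If $|\omega_1|\ge|\omega_2|$, let $\Gamma_{j,\omega}=2^j\Z\times K2^j\Z$; otherwise exchange the coordinates. In the first case the dual lattice is $2\pi2^{-j}(\Z\times K^{-1}\Z)$. Two points in the support of $m_{j,\omega}$ have first coordinates within $4\cdot2^{-j}$. If these coordinates agree, their second coordinates are within $2\sqrt2\,2^{-j}/K$. Thus no two points of the support are congruent modulo the dual lattice, and the numbers
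\[
c_{j,\omega}(z)=2^j\sqrt K\,(m_{j,\omega}(D)X)(z),\qquad z\in\Gamma_{j,\omega}/N\Z^2,
\]
have the same $\ell_2$ norm as $m_{j,\omega}(D)X$. Adjoin the $N^2$ pixel values of $m_{\rm hi}(D)X$ and the numbers $N^{-1}m_{\rm lo}(\xi)\hat X(\xi)$ at the at most $K^2$ frequencies with $0<|\xi|<K/N$. These functionals form a Parseval frame for the mean-zero images, with at most $24N^2$ elements. Their real and imaginary parts form $\Phi$.

\item[High and low frequencies.] The symbol $m_{\rm hi}$ is smooth, vanishes near $0$, and equals $1$ for $|\xi|\ge2$. Its kernel is the periodization of a fixed rapidly decreasing sequence with sum zero. Since $\|X(\cdot-z)-X\|_1\lesssim|z|\tv X$, we obtain $\|m_{\rm hi}(D)X\|_1\lesssim\tv X$. The low-frequency coefficients have $\ell_1$ norm at most $K\|X\|_2\lesssim K\tv X$. The frame elements of both kinds have total variation $O(K)$.

\item[Directional coefficients.] Let $\kappa$ be the inverse Fourier transform of $m_{j,\omega}$ on $\R^2$. Integration by parts gives
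\[
|\kappa(x)|+2^j|\nabla\kappa(x)|\lesssim K^{-1}4^{-j}\big(1+2^{-j}|x\cdot\omega|+2^{-j}|x|/K\big)^{-4}.
\]
The frame elements are translates of $2^j\sqrt K$ times the $N$-periodization $\kappa^{\rm per}$, up to reflection and conjugation. So they have total variation $O(\sqrt K)$. Summing first along the fine direction of the lattice also gives $\sum_{z\in\Gamma_{j,\omega}}|\kappa(z-x)|\lesssim K^{-1}4^{-j}$, uniformly in $x$.

If $\hat\mu=\hat X$ on $2^{-j}\Omega_\omega$, Poisson summation gives $(m_{j,\omega}(D)X)(z)=\int\kappa^{\rm per}(z-x)\,d\mu(x)$. Therefore
\[
\sum_z|c_{j,\omega}(z)|\lesssim K^{-1/2}2^{-j}\|\hat X(2^{-j}\,\cdot)\|_\omega .
\]
Let $f$ equal $X_z$ on the unit square centered at each of the original pixels $z$, and zero elsewhere. Then $\hat f=\sigma\hat X$, where $\sigma(\xi)=\prod_{i=1}^2\frac{\sin(\xi_i/2)}{\xi_i/2}$. The function $1/\sigma(2^{-j}\xi)$ satisfies \eqref{smooth}, so
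\[
\sum_{\omega,z}|c_{j,\omega}(z)|\lesssim K^{-1/2}\,2^j\cS\big(f(2^j\,\cdot)\big).
\]
\end{description}

Each side of the image contributes at most $N^{-1}\|X\|_1+\tv X\le\|X\|_2+\tv X$ to $V(f)$. Hence $V(f)\lesssim\tv X$, and Proposition~\ref{curve} yields
\[
\|\Phi^*X\|_1\lesssim\Big(\frac n{\sqrt K}+K^{3/2}+\sqrt{Kn}\,\log2K\Big)\tv X\lesssim\Lambda(n)\tv X .\tag*{\qed}
\]

\section{Proof of Theorem~\ref{upper}}\label{basis}

Let $X^{(r)}$ be the image of side $N/2^r$ whose entries are $2^r$ times the averages of $X$ over the dyadic squares of side $2^r$. On images that are constant on these squares, $X\mapsto X^{(r)}$ is an isometry. Moreover,
\begin{equation}\label{coarse}
\tv{X^{(r)}}\le\tv X .
\end{equation}
Indeed, each difference of $X^{(1)}$ is a combination of differences of $X$, and each of the latter receives total weight at most one; now iterate. A Haar coefficient of the finest scale is bounded by the variation inside its $2\times2$ square. By \eqref{coarse}, the Haar coefficients at any single scale thus have $\ell_1$ norm $O(\tv X)$.

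Three quarters of all Haar wavelets belong to the finest scale. We use them to absorb the redundancy of $\Phi$.

\begin{proposition}\label{onb}
For $n\ge1$, the mean-zero $N\times N$ images have an orthonormal basis in which the coefficients of every $X$ have $\ell_1$ norm $O(\Lambda(n)\tv X)$.
\end{proposition}

\begin{proof}
For bounded $n$ use the Haar basis. Otherwise choose $r$ with $n^2\le2^r<2n^2$, and let $\Phi$ be the frame of Proposition~\ref{fr} for images of side $N/2^r$. It has $M\le48N^24^{-r}$ elements. Put $\rho=4^{r-3}$. Since $M\rho\le\frac34N^2$, we can select $M$ disjoint groups of $\rho$ finest-scale wavelets.

Within each group, change basis by the one-dimensional Haar matrix of size $\rho$, whose $\ell_1\to\ell_1$ norm is $O(1)$. One of the new vectors in group $i$ is the normalized sum $\vartheta_i$ of the group. Keep the other new vectors, together with all unselected wavelets in the $r$ finest scales. The vectors kept contribute $O(r\tv X)$ to the $\ell_1$ norm.

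The remaining coordinates of a mean-zero $X$ are $Y=X^{(r)}$ and $a=(\ip X{\vartheta_i})_{i\le M}$. They satisfy
\[
\tv Y\le\tv X,\qquad\|a\|_1\lesssim\rho^{-1/2}\tv X\lesssim n^{-2}\tv X .
\]
Apply to them the map
\[
(Y,a)\longmapsto\big(\Phi^*Y+(I-\Phi^*\Phi)a,\ \cH\Phi a\big),
\]
where $\Phi a=\sum_ia_i\phi_i$ and the constant Haar function is omitted. The matrix $\Phi^*\Phi$ is the orthogonal projection onto the range of $\Phi^*$, and $\|\Phi a\|_2=\|\Phi^*\Phi a\|_2$. So the map is an isometry between spaces of equal dimension, and its coordinates complete an orthonormal basis.

We have $\|\Phi^*Y\|_1\lesssim\Lambda(n)\tv X$. Since $\tv{\Phi a}\lesssim n\|a\|_1$, the other terms satisfy
\[
\|a\|_1+\|\Phi^*\Phi a\|_1+\|\cH\Phi a\|_1\lesssim n^2\|a\|_1\lesssim\tv X .
\]
As $r\lesssim\log n$, the proposition follows.
\end{proof}

To treat all $s$ at once, put $n_i=\min\{2^i-1,n\}$. Let $V_i$ be the space of images constant on dyadic squares of side $2^{n_i}$. The space $V_i\ominus V_{i+1}$ is an orthogonal sum, over the squares of side $2^{n_{i+1}}$, of copies of the mean-zero images of side $2^{n_{i+1}-n_i}$. Use Proposition~\ref{onb} in each copy. By \eqref{coarse}, the resulting coefficients of $X$ in $V_i\ominus V_{i+1}$ have $\ell_1$ norm $O(\Lambda(2^i)\tv X)$.

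Let $\Psi_\star$ consist of the normalized constant followed by these bases, ordered from coarse to fine. Given $s$, take the least $i$ with $\dim V_i\le s$. Then $2^i\lesssim\log(16N^2/s)$, and
\[
\sum_{k>s}|\ip X{\psi_k}|\lesssim\sum_{i'<i}\Lambda(2^{i'})\tv X\lesssim\lambda_s\tv X .\tag*{\qed}
\]

\section{A lower bound for every tight frame}\label{lower}

We test the frame on regions bounded by a random curve. If an image has small inner products with these regions, its windowed Radon transform turns out to be small in both $L_1$ and $L_\infty$, and hence in $L_2$. Parseval's identity prevents this from happening for all frame elements.

For independent centered random variables $\zeta_p$, symmetrization and the inequalities of Khintchine and Minkowski give
\begin{equation}\label{MZ}
\Big(\sum_p(\E|\zeta_p|)^2\Big)^{1/2}\lesssim\E\Big|\sum_p\zeta_p\Big| .
\end{equation}

\subsection{A random edge}

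Consider images of side $N_0=2^\nu$, where $\nu$ exceeds a large absolute constant. Identify such an image isometrically with the function that equals $N_0$ times the pixel value on each of the $N_0^2$ cells of $Q=[0,1]^2$, and vanishes outside $Q$. Let $\Pi$ be the orthogonal projection of $L_2(\R^2)$ onto these functions. In this section $K=\sqrt\nu$.

Let $g_1,g_2,\dots$ be independent with density $\frac12e^{-|t|}$. For a small absolute constant $c_1>0$, put
\[
U(x)=c_1\sum_{l\ge1}l^{-3}g_l\sin(\pi lx/2)\quad(0\le x\le2),\qquad U(x)=0\quad\text{otherwise}.
\]
With independent copies $U_{r,k}$ of $U$, define
\[
u(x)=\frac1K\sum_{r=1}^\nu\sum_{k=0}^{2^r-2}2^{-r}U_{r,k}(2^rx-k).
\]
We call $r$ the level of a summand. Let $u_j$ be the sum over the levels $r<j$, let $\mathcal F_j$ be the $\sigma$-field of these levels, and put $\theta_j=2^{-j}/K$. We have $\E\|U'\|_\infty^2\lesssim c_1^2$. The summands are independent and centered, and at almost every $x$ at most two per level are active. Hence
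\begin{equation}\label{moments}
\E|u'(x)|^2+\E|u_j'(x)|^2\lesssim c_1^2,\qquad\E|u(x)-u_j(x)|\lesssim c_1\theta_j .
\end{equation}

Choose $(\alpha,b)$ independently of $u$ and uniformly in $[-1,1]\times[-2,2]$. Set
\[
E=\{(x,y)\in Q:\ y\le b+\alpha x+u(x)\},\qquad Y=\Pi1_E .
\]
The pixel values of $Y$ lie in $[0,1/N_0]$. Its total variation is at most the anisotropic length of $\partial E$ inside $Q$, which is at most $2+\int_0^1|u'|$. Thus
\begin{equation}\label{Ybound}
\|Y\|_2\le1,\qquad\E\tv Y\lesssim1 .
\end{equation}

\begin{proposition}\label{key}
For $2\le j\le\nu/3$ there is an $\mathcal F_j$-measurable nonnegative quadratic form $q_j$ on images such that, for every image $\psi$ and every Parseval frame $(\psi_i)$,
\begin{align}
q_j(\psi)&\lesssim\|\psi\|_2^2,\label{q1}\\
q_j(\psi)&\lesssim\frac K{\log K}\,\theta_j^{-4}\Big(\E\big[|\ip\psi Y|\ \big|\ \mathcal F_j\big]\Big)^2,\label{q2}\\
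\E\sum_iq_j(\psi_i)&\gtrsim\theta_j^{-2}.\label{q3}
\end{align}
\end{proposition}

\begin{proof}
Write $\ell=2^{-j}$ and $\theta=\theta_j$. Let $\E_j$ denote expectation over the levels $r\ge j$ only. Fix real smooth functions $w,\chi$ supported in $[0,1]$, with unit $L_2$ norms and $\int\chi=0$. For $0\le p<2^{j-2}$ put $w_p(x)=w(x/\ell-4p-1)$. Define
\begin{align*}
\tilde\psi(x,y)&=\E_j\,\psi(x,y+u(x)),\\
R_p(\alpha_0,b_0)&=\iint w_p(x)\,\chi\Big(\frac{y-b_0-\alpha_0x}\theta\Big)\tilde\psi(x,y)\,dx\,dy,\\
q_j(\psi)&=\theta^{-3}\sum_p\|R_p\|_{L_2(\Delta)}^2,\qquad\Delta=[-\tfrac18,\tfrac18]\times[\tfrac38,\tfrac12].
\end{align*}

\emph{Proof of \eqref{q1}.} The Fourier transform of $R_p$ in $b_0$ is $\theta\,\overline{\hat\chi(\theta\eta)}\,\widehat{w_p\tilde\psi}(-\alpha_0\eta,\eta)$. Since $|\hat\chi(t)|^2\lesssim|t|$, Plancherel's theorem and the substitution $\xi=-\alpha_0\eta$ give $\|R_p\|_{L_2(\R^2)}^2\lesssim\theta^3\|w_p\tilde\psi\|_2^2$. The windows $w_p$ have disjoint supports, and $\|\tilde\psi\|_2\le\|\psi\|_2$.

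\emph{Proof of \eqref{q2}.} Write
\[
F=\ip\psi Y=\int_0^1\int_{-\infty}^{b+\alpha x+u(x)}\psi(x,y)\,dy\,dx .
\]
Let $\mathcal G_p$ be the set of variables $g$ belonging to the summands of level at least $j$ that are supported in $I_p=[4p\ell,(4p+4)\ell]$. Put
\[
d_p(\alpha,b)=\sup_{g\in\mathcal G_p}|\E_j[\sgn(g)F]|,\qquad D_p=\int_{-1}^1\int_{-2}^2d_p(\alpha,b)\,db\,d\alpha .
\]
Let $\E'$ denote expectation over $\bigcup_p\mathcal G_p$ alone. With everything else fixed, the contributions $F_p$ to $F$ from the intervals $I_p$ are independent. For $g\in\mathcal G_p$ we have $|\E'[\sgn(g)F]|\le\E'|F_p-\E'F_p|$. By \eqref{MZ}, the $\ell_2$ norm of the right side over $p$ is $O(\E'|F|)$. Integrating over the other variables of level at least $j$ and over $(\alpha,b)$, Minkowski's inequality gives
\begin{equation}\label{Dp}
\Big(\sum_pD_p^2\Big)^{1/2}\lesssim\E\big[|F|\ \big|\ \mathcal F_j\big].
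\end{equation}

Our choice of density ensures that $\E[\sgn(g)G(g)]=\E G'(g)$ for Lipschitz $G$. So if $a_g$ is the function multiplying $g$ in the expansion of $u$, then
\begin{equation}\label{ibp}
\E_j[\sgn(g)F]=\int a_g(x)\tilde\psi(x,b+\alpha x)\,dx .
\end{equation}
Fix $(\alpha_0,b_0)\in\Delta$. For any $\alpha\in[-1,1]$, substituting $y=b+\alpha x$ gives
\begin{equation}\label{slice}
R_p(\alpha_0,b_0)=\int_{-2}^2\int h_{\alpha,b}(x)\tilde\psi(x,b+\alpha x)\,dx\,db,\qquad
h_{\alpha,b}(x)=w_p(x)\chi\Big(\frac{b-b_0+(\alpha-\alpha_0)x}\theta\Big).
\end{equation}
Choose $r$ such that
\[
\tfrac12\max\{1,K|\alpha-\alpha_0|\}<2^{r-j}\le\max\{1,K|\alpha-\alpha_0|\}.
\]
Then $j\le r\le\nu$. The support of $h_{\alpha,b}$ lies in an interval of length $2^{-r}$, and therefore in some $2^{-r}[k,k+2]\subset I_p$. The function $h_{\alpha,b}(2^{-r}(x+k))$ is supported in $[0,2]$ and has $C^5(\R)$ norm $O(1)$, so its sine coefficients are $O(l^{-5})$. Consequently $h_{\alpha,b}=\sum c_ga_g$, summed over the variables of $U_{r,k}$, with $\sum|c_g|\lesssim K2^r$. By \eqref{ibp},
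\begin{equation}\label{line}
\Big|\int h_{\alpha,b}(x)\tilde\psi(x,b+\alpha x)\,dx\Big|\lesssim\theta^{-1}(1+K|\alpha-\alpha_0|)\,d_p(\alpha,b).
\end{equation}

We use this estimate in two ways. First take $\alpha=\alpha_0$. Only $b\in[b_0,b_0+\theta]$ contributes to \eqref{slice}, and integration over $\Delta$ gives
\[
\|R_p\|_{L_1(\Delta)}\lesssim D_p .
\]
Second, insert \eqref{line} in \eqref{slice}, divide by $1+K|\alpha-\alpha_0|$, and integrate over $\alpha$. Since $\int_{-1}^1(1+K|\alpha-\alpha_0|)^{-1}d\alpha\gtrsim K^{-1}\log K$, we get
\[
\|R_p\|_{L_\infty(\Delta)}\lesssim\frac K{\theta\log K}\,D_p .
\]
Multiply these two bounds, sum over $p$, and use \eqref{Dp} to obtain \eqref{q2}.

\emph{Proof of \eqref{q3}.} We have $R_p(\alpha_0,b_0)=\ip\psi\Theta$, where
\[
\Theta(x,y)=w_p(x)\,\E_j\,\chi\big((y-b_0-\alpha_0x-u(x))/\theta\big).
\]
Summing $|R_p(\alpha_0,b_0)|^2$ over the frame gives $\|\Pi\Theta\|_2^2$. Let $\Theta_0$ be the same function with $u_j$ in place of $u$, so that $\|\Theta_0\|_2^2=\ell\theta$. By \eqref{moments} and the bound $\|\chi(\cdot-t)-\chi\|_2\le|t|\|\chi'\|_2$, we have $\|\Theta-\Theta_0\|_2\le\frac14\|\Theta_0\|_2$ if $c_1$ is small enough.

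Also $\E\|u_j\|_\infty\le\E\int_0^1|u_j'|\lesssim c_1$, and $\E\|u_j'\|_\infty\lesssim2^j\le N_0^{1/3}$. Thus, with probability at least $\frac12$, both $\|u_j\|_\infty\le\frac18$ and $\|u_j'\|_\infty\le N_0^{1/2}$. On this event $\Theta_0$ is supported in $Q$, and the Poincar\'e inequality on each pixel gives
\[
\|\Theta_0-\Pi\Theta_0\|_2\lesssim N_0^{-1}\|\nabla\Theta_0\|_2\lesssim N_0^{-1/2}\theta^{-1}\|\Theta_0\|_2\le KN_0^{-1/6}\|\Theta_0\|_2 .
\]
For large $\nu$ it follows that $\|\Pi\Theta\|_2^2\ge\ell\theta/4$. There are $1/(4\ell)$ values of $p$, which proves \eqref{q3}.
\end{proof}

\subsection{Proof of Theorem~\ref{low}}

Partition the image into $s'$ squares of side $N_0=2^\nu$, where $s\le s'<4s$. Then $\nu\asymp\log(16N^2/s)$, and $\nu$ is large if $c_0$ is small. Form $Z$ by placing in each square an independent copy of $Y$, multiplied by an independent random sign. The edges between squares contribute $O(s')$ to the total variation, so \eqref{Ybound} gives
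\begin{equation}\label{Zbound}
\E\big(\tv Z+\sqrt s\,\|Z\|_2\big)\lesssim s .
\end{equation}

Now let $\mathcal F_j$ be generated by the levels $r<j$ in all squares. Let $\bar q_j(\psi)$ be the sum of the forms $q_j$ applied to the restrictions of $\psi$ to the squares. For each frame element define the nonnegative martingale
\[
\tau_{i,j}=\sqrt{K/\log K}\ \E\big[|\ip{\psi_i}Z|\ \big|\ \mathcal F_j\big].
\]
A Parseval frame satisfies $\|\psi_i\|_2\le1$, and it restricts to a Parseval frame on each square. Proposition~\ref{key}, with \eqref{MZ} applied to the squares conditionally on $\mathcal F_j$, therefore gives
\begin{equation}\label{both}
\bar q_j(\psi_i)\lesssim\min\{1,\theta_j^{-4}\tau_{i,j}^2\},\qquad\E\sum_i\theta_j^2\,\bar q_j(\psi_i)\gtrsim s .
\end{equation}

It remains to add the scales without counting a frame element many times. The functions $G_j(\tau)=\tau/(1+\theta_j^{-2}\tau)$ are concave. With $z=\theta_j^{-2}\tau$, they satisfy
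\[
G_j(\tau)-G_{j+1}(\tau)=\frac{3\theta_j^2z^2}{(1+z)(1+4z)}\ge\frac3{10}\,\theta_j^2\min\{1,z^2\}.
\]
By Jensen's inequality, $\E G_{j+1}(\tau_{i,j+1})\le\E G_{j+1}(\tau_{i,j})$. Hence
\[
\sum_{2\le j\le\nu/3}\E\,\theta_j^2\bar q_j(\psi_i)\lesssim\sum_{2\le j\le\nu/3}\big(\E G_j(\tau_{i,j})-\E G_{j+1}(\tau_{i,j+1})\big)\le\E\tau_{i,2}.
\]
Summing over $i$ and using \eqref{both}, we find
\[
\E\|\Psi^*Z\|_1\gtrsim s\nu\sqrt{\frac{\log K}K}\asymp s\lambda_s .
\]
By \eqref{Zbound}, some realization $Z\ne0$ satisfies $\|\Psi^*Z\|_1\gtrsim\lambda_s(\tv Z+\sqrt s\|Z\|_2)$. The $s$ largest coefficients contribute at most $\sqrt s\|Z\|_2$. For small $c_0$, the factor $\lambda_s$ is large enough that removing them changes only the constant. \qed

\section{Proofs of Theorems~\ref{suff} and~\ref{nec}}\label{recovery}

\begin{proof}[Proof of Theorem~\ref{suff}]
For (a), apply Proposition~\ref{cone} to $c=\Psi_\star^*X$ with $S=\{1,\dots,s\}$, and use Theorem~\ref{upper}.

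For (b), put $D=X-\hat X$ and $\sigma=\|\nabla X-(\nabla X)_s\|_1$. Let $S$ index the $s$ largest entries of $\nabla X$. Feasibility gives $\|\cA(D)\|_2\le2\varepsilon$, and minimality gives $\|(\nabla D)_{S^c}\|_1\le\|(\nabla D)_S\|_1+2\sigma$. As in \cite{CX}, we use $\|\nabla D\|_2\le\sqrt8\|D\|_2$ to deduce
\[
\tv D\le2\sqrt{8s}\,\|D\|_2+2\sigma .
\]
Let $k=\lceil C's\lambda_s^2\rceil$, with $C'$ a large constant and $C\ge10C'$. If $k\ge N^2$, the RIP gives $\|D\|_2\lesssim\varepsilon$ directly. Otherwise $\lambda_k\le\lambda_s$, and part (a) with $k$ in place of $s$ gives
\[
\|D\|_2\lesssim\frac1{\sqrt{C'}}\Big(\|D\|_2+\frac\sigma{\sqrt s}\Big)+\varepsilon .
\]
For large $C'$ the term in $\|D\|_2$ can be absorbed on the left.
\end{proof}

For the converse we use the fact that every sufficiently spread vector lies in the null space of some RIP matrix. The proof is in the appendix.

\begin{lemma}\label{null}
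If $0\ne d\in\C^{N^2}$ and $\|d\|_1\ge20\sqrt k\,\|d\|_2$, then there is a matrix $B$ with $O(k\log(eN^2/k))$ rows that has the RIP of order $k$ and satisfies $Bd=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{nec}]
Take $Z$ from Theorem~\ref{low}. For any $X$, at least one of the images $D=X\pm Z$ satisfies $\|\Psi^*D\|_1\ge\|\Psi^*Z\|_1$. In both parts we apply Lemma~\ref{null} to $d=\Psi^*D$ and set $\cA=B\Psi^*$.

For (a), scale $Z$ so that $\|\Psi^*Z\|_1=100\sqrt s$. Then $\tv Z\lesssim\sqrt s/\lambda_s$, and $\|Z\|_2\le\frac12$ if $c_0$ is small. Let $X$ be the indicator of one pixel. Then $\frac12\le\|D\|_2\le\frac32$ and $\tv D\lesssim1+\sqrt s/\lambda_s$, and the lemma applies with $k=5s$.

For (b), let $X$ be the indicator of $\lfloor s/4\rfloor$ pairwise nonadjacent interior pixels. Its gradient is $s$-sparse, $\tv X>s/2$, and $\|X\|_2\le\sqrt s/2$. Scale $Z$ so that $\tv Z+\sqrt s\|Z\|_2=s/2$. Then $\|D\|_2\le\sqrt s$ and $\|\Psi^*D\|_1\gtrsim s\lambda_s$, so the lemma applies whenever $k\le cs\lambda_s^2$. The image $X-D=\mp Z$ has the same measurements as $X$ and strictly smaller total variation.
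\end{proof}

\section{Conclusion}\label{conclusion}

The Haar basis is not the best link between total variation and the restricted isometry property. The optimal $\ell_1$ factor is $(\log N)^{3/4}(\log\log N)^{1/2}$, and its square determines how far the RIP order must exceed the gradient sparsity. The improvement is asymptotic, and we have made no attempt to obtain constants of practical size. We also do not know whether one basis can attain the optimal $\ell_1$ factor while retaining the uniform weak-$\ell_1$ bound of \cite{CDPX}. Another open question is whether the directional frame can improve the guarantees for Fourier sampling in \cite{KW,ADX}.

\appendix
\section{Proofs of Lemmas}

Write $a\wedge b=a_1b_2-a_2b_1$. We first record two estimates for $0<|v|\le K$. In the decomposition
\[
\xi\cdot v=(\xi\cdot\omega)(\omega\cdot v)+(\xi\cdot\omega^\perp)(\omega^\perp\cdot v),
\]
the second term and the function $1/(\xi\cdot\omega)$ both have $\|\cdot\|_\omega$ norm $O(1)$, by \eqref{smooth}. A Neumann series therefore gives an absolute constant $C_0\ge1$ such that
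\begin{equation}\label{inv}
\Big\|\frac1{\xi\cdot v}\Big\|_\omega\lesssim\frac1{|\omega\cdot v|}\qquad\text{if }|\omega\cdot v|\ge C_0 .
\end{equation}
Next, for $t\ge1$, the number of $\omega\in\mathcal D$ with $|\omega\cdot v|\le t$ is $O(1+Kt/|v|)=O(Kt/|v|)$. Summing over dyadic multiples of $t$ gives
\begin{equation}\label{count}
|v|\sum_{\omega\in\mathcal D}\min\Big\{1,\frac{t^2}{|\omega\cdot v|^2}\Big\}\lesssim Kt .
\end{equation}

\subsection{Proof of Lemma~\ref{tri}}

We may assume that $T$ is nondegenerate. Its area satisfies $|T|\le|v|h$, and $\|\hat1_T\|_\omega\le|T|$. Hence $\cS(1_T)\le16K|v|h$.

For the other bound, put $t=2C_0(1+h)$. If $|\omega\cdot v|>t$, each side vector $e$ of $T$ satisfies $|\omega\cdot e|\ge|\omega\cdot v|/2\ge C_0$. The Hermite--Genocchi formula for divided differences gives
\[
\hat1_T(\xi)=-2|T|\sum_p\frac{e^{-i\xi\cdot p}}{\prod_{p'\ne p}\xi\cdot(p-p')},
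\]
where $p,p'$ range over the vertices. By \eqref{inv}, $\|\hat1_T\|_\omega\lesssim|T|/|\omega\cdot v|^2$ for these $\omega$. Now \eqref{count} gives $\cS(1_T)\lesssim Kht$. \qed

\subsection{Proof of Lemma~\ref{poly}}

Let $\gamma$ be the polygon. Green's formula gives
\[
\hat f(\xi)=i|\xi|^{-2}\oint e^{-i\xi\cdot\gamma}\,\xi\wedge d\gamma,
\]
and $|\xi|^{\pm2}$ satisfies \eqref{smooth}. Split the integral using the piecewise linear partition of unity attached to the vertices. A vertex $p$ with incoming edge $v$ and outgoing edge $v'$ contributes $e^{-i\xi\cdot p}A(\xi)$, where
\[
A(\xi)=(\xi\wedge v')\beta(\xi\cdot v')+(\xi\wedge v)\beta(-\xi\cdot v),\qquad
\beta(z)=\int_0^1(1-x)e^{-izx}dx=\frac1{iz}+\frac{1-e^{-iz}}{z^2}.
\]
Put $h=|v'-v|$. It suffices to show that $\sum_\omega\|A\|_\omega\lesssim K(1+h)$.

Replacing $(v,v')$ by $(-v',-v)$ only changes the sign of $A$, so we may assume $|v|\ge|v'|$ and $v\ne0$. The integral defining $\beta$ gives $\|A\|_\omega\lesssim|v|$ for every $\omega$. If $|\omega\cdot v|>t=2C_0(1+h)$, then $|\omega\cdot v'|\ge|\omega\cdot v|/2\ge C_0$, and we use the identity
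\[
A(\xi)=\frac{|\xi|^2\,v\wedge v'}{i(\xi\cdot v)(\xi\cdot v')}+(\xi\wedge v')\frac{1-e^{-i\xi\cdot v'}}{(\xi\cdot v')^2}+(\xi\wedge v)\frac{1-e^{i\xi\cdot v}}{(\xi\cdot v)^2}.
\]
Since $|v\wedge v'|\le|v|h$, estimate \eqref{inv} gives $\|A\|_\omega\lesssim|v|(1+h)/|\omega\cdot v|^2$. Summing by \eqref{count} completes the proof. \qed

\subsection{Proof of Lemma~\ref{null}}

Define $B_0c=c-\ip c{\sgn d}\,d/\|d\|_1$, with the inner product linear in its first argument. Then $B_0d=0$, and for $k$-sparse $c$,
\[
\|B_0c-c\|_2\le\frac{\sqrt k\,\|d\|_2}{\|d\|_1}\|c\|_2\le\frac{\|c\|_2}{20}.
\]
The vectors $B_0c$ lie in a union of $\binom{N^2}k$ subspaces of dimension at most $k+1$. By the standard net argument \cite{BDDW}, with positive probability a normalized Gaussian matrix $G$ with $O(k\log(eN^2/k))$ rows preserves norms on this union within a factor $1\pm\frac1{20}$. Since $0.95^4>\frac23$ and $1.05^4<\frac43$, the matrix $B=GB_0$ has the required properties. \qed

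\begin{thebibliography}{99}
\bibitem{ADX} B. Adcock, N. Dexter and Q. Xu. Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging. \emph{SIAM J. Imaging Sci.} 14, 2021. arXiv:2009.08555.
\bibitem{AWY} C. An, H.-N. Wu and X. Yuan. Enhanced total variation minimization for stable image reconstruction. arXiv:2201.02979.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 2008.
\bibitem{Bo} S. V. Bochkarev. Absolute convergence of Fourier series with respect to complete orthonormal systems. \emph{Russian Math. Surveys} 27(2), 1972.
\bibitem{CX} J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. \emph{Inf. Inference} 4, 2015. arXiv:1301.6791.
\bibitem{CDDY} E. Cand\`es, L. Demanet, D. Donoho and L. Ying. Fast discrete curvelet transforms. \emph{Multiscale Model. Simul.} 5, 2006.
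\bibitem{CD} E. Cand\`es and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.} 57, 2004.
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.
\bibitem{CT} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121, 1999.
\bibitem{DW} J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.} 172, 2023. arXiv:2011.08768.
\bibitem{Ha} P. R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasil. Math.} 2, 1950.
\bibitem{Jo} P. W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.} 102, 1990.
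\bibitem{Ki} S. V. Kislyakov. Sobolev imbedding operators and the nonisomorphism of certain Banach spaces. \emph{Funct. Anal. Appl.} 9, 1975.
\bibitem{KW} F. Krahmer and R. Ward. Stable and robust sampling strategies for compressive imaging. \emph{IEEE Trans. Image Process.} 23, 2014. arXiv:1210.2380.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.
\bibitem{NW} D. Needell and R. Ward. Stable image reconstruction using total variation minimization. \emph{SIAM J. Imaging Sci.} 6, 2013. Statement numbers refer to arXiv:1202.6429.
\bibitem{NW2} D. Needell and R. Ward. Near-optimal compressed sensing guarantees for total variation minimization. \emph{IEEE Trans. Image Process.} 22, 2013. arXiv:1210.3098.
\bibitem{Poon} C. Poon. On the role of total variation in compressed sensing. \emph{SIAM J. Imaging Sci.} 8, 2015. arXiv:1407.5339.
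\end{thebibliography}

\end{document}
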